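\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\TE{\mathrm{TE}}
\newcommand\lam{\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Randomized backward elimination and the minimax error of sparse index tracking in ultra-high dimensional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well $k$ out of $p$ predictors can reproduce a linear combination of all $p$ when only $n$ observations are available. Index tracking is the leading example. Its coefficient vector is dense, so the oracle theory for penalized least squares and for least squares after selection does not cover it.

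We prove that any vector of weights can be replaced by a random vector that has at most $k$ nonzero entries, is nonnegative and exactly unbiased, and gives the same fitted values at $m<k$ prescribed observations. At every new observation its variance is at most $1/(k-m)$ times a cross-sectional residual variance. There is no condition on the design, and we find the best constant for every $p$, $k$ and $m$. The theorems of Carath\'eodory and Maurey are the two extreme cases.

This inequality yields the minimax out-of-sample tracking error. For Gaussian predictors and $n\ll k\ll p$ we determine it, constant included, for every spectrum. For general $n$ and $k$ we give bounds that agree up to constant factors in the error and in $n\wedge k$. If $r$ factors leave a cross-sectional variance $\tau$ unexplained, the minimax squared error is $(1+o(1))\tau/k$ as soon as $n\wedge k\gg r+1$ and $p\gg k$, however large $p$ is. When the weights must be learned by regression, the minimax rate has the additional term $\tau\log p/n$.
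\end{abstract}

\noindent{\bf Keywords:} Index tracking; Variable selection; Unbiased sparse estimation; Carath\'eodory's theorem; Minimax risk.

\section{Introduction}

In many applications the number of variables in a model is limited by cost, whether or not the truth is sparse. An index fund is a typical case. It holds a few dozen stocks in order to follow an index of several hundred, and it has to choose them from a short history, because old prices say little about the present market.

Consider the regression model
\begin{equation}\label{model}
y_t=x_t'\beta+\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $x_t\in\R^p$ and $p$ may be exponentially large in a power of $n$. Yang and Yang \cite{YY} select variables in \eqref{model} by the adaptive elastic net \cite{ZZ} and refit them by least squares. They call the method SSLS and apply it to the S\&P 500, with $n=98$, $p=500$ and a budget of $k=20$ to $50$ stocks. Their analysis assumes that $\beta$ is sparse and that the design satisfies a restricted eigenvalue condition. Exact or approximate sparsity is also assumed for the post-Lasso estimator \cite{BC} and for the Lasso with unit-root predictors \cite{MS}.

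An index does not satisfy this assumption. It has $\epsilon_t=0$ and $\beta=w$, the vector of index weights. These weights are usually published, and all of them are positive. There is no true subset to recover. The questions are how small the out-of-sample error can be made with $k$ stocks, and how much data this takes.

Finding the smallest tracking portfolio is NP-hard \cite{KT}. Fan, Zhang and Yu \cite{FZY} compare empirical and true portfolio risks under an $l_1$ constraint, with an error of order $\sqrt{\log p/n}$. The empirical study \cite{pre} reports an out-of-sample tracking error roughly proportional to $k^{-1/2}$. Two classical results also bear on the problem. Maurey's argument \cite{Pi} draws $k$ stocks at random from $w$. Its squared error is of order $1/k$, but it makes no use of the data. Carath\'eodory's theorem reproduces $m$ observations exactly with $m+1$ stocks, but it gives no factor $1/k$ at a new observation.

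In this paper we show that both properties can be had together, and that each observation to be matched costs exactly one stock. We construct a random portfolio $\hat\beta$ of at most $k$ stocks, without short positions, which reproduces $m$ given observations and satisfies
\begin{equation}\label{intro}
\E\hat\beta=w,\qquad
\E\,[f'(\hat\beta-w)]^2\leqslant\frac{p-k}{(k-m)(p-m-1)}\,V(f)
\quad\text{for all }f\in\R^p .
\end{equation}
Here $V(f)$ is the residual variance in the weighted cross-sectional regression of $f$ on the $m$ observations. The constant cannot be improved. We call the construction RBE, for randomized backward elimination.

We then prove that RBE is minimax for out-of-sample tracking. Its guarantee does not deteriorate with $p$ and involves no lower bound on any eigenvalue. A number of observations proportional to $k$ is, in the minimax sense and up to constants, as useful as knowing the covariance matrix. Finally, RBE can follow any estimator in \eqref{model} without changing its bias. This gives the minimax rate when the weights are unknown.

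The closest earlier work is in sampling and quadrature. Ermakov and Zolotukhin \cite{EZ} treat $k=m+1$ with weights of either sign. Derezi\'nski and Warmuth \cite{DW} delete points one at a time at random and obtain unbiased least squares weights with a factor of the form $1/(k-m)$. We borrow this backward scheme. Their weights can be negative, and that variance bound is an average over noise in $f$, whereas \eqref{intro} holds for each $f$. Martingales that preserve linear constraints underlie the cube method \cite{DT} and the rounding methods of \cite{Ba,HSSZ}. Bansal's rounding \cite{Ba} can be used to obtain a bound of the order of \eqref{intro} when $k$ is a sufficiently large multiple of $m$. We are not aware of an earlier result with the exact constant.

When the covariance is known, tracking is a kernel quadrature problem. With nonnegative weights, \cite{HOL} bounds the squared error by a tail sum of eigenvalues. Weights of either sign are treated in \cite{BBC}, and lower bounds of the form (tail sum)$/k$ are proved in \cite{KV}. Here the covariance is unknown, and the number of observations is part of the problem.

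Section 2 states the main inequality and the minimax results. Section 3 treats unknown coefficients, Section 4 gives the algorithm, and Section 5 returns to index tracking. All proofs are in the Appendix.

\section{Model Selection without Sparsity}

Let $\Delta_p=\{b\in\R^p:b\geqslant0,\ \one'b=1\}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $w\in\Delta_p$, an $m\times p$ matrix $X$ and $f\in\R^p$, define
\[
V_w(f\mid X)=\min_{a\in\R,\ \alpha\in\R^m}\ \sum_{j=1}^pw_j\bigl(f_j-a-(X'\alpha)_j\bigr)^2 .
\]
For integers $0\leqslant m<k<p$ put
\[
c(p,k,m)=\frac{p-k}{(k-m)(p-m-1)}\leqslant\frac1{k-m}.
\]
We write $\|\cdot\|$ for the Euclidean or operator norm, and $C,C_0,C_1$ for absolute constants.

\subsection{Unbiased Sparse Estimator}

The first result needs no statistical model. The expectation is over the randomization of the algorithm.

\begin{thm}\label{thm1}
Let $0\leqslant m<k<p$, let $w\in\Delta_p$, and let $X$ be any $m\times p$ matrix. The output $\hat\beta$ of Algorithm 1 satisfies:
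\begin{enumerate}
\item[(i)] $\hat\beta\in\Delta_p$, $\hat\beta$ is $k$-sparse, and $X\hat\beta=Xw$;
\item[(ii)] $\E\hat\beta=w$;
\item[(iii)] $\E\,[f'(\hat\beta-w)]^2\leqslant c(p,k,m)\,V_w(f\mid X)$ for every $f\in\R^p$.
\end{enumerate}
For each $(p,k,m)$, no smaller constant in (iii) is possible for all $w$ and $X$, even if $\hat\beta$ is required only to be a random $k$-sparse vector.
\end{thm}

The case $k=m+1$ contains Carath\'eodory's theorem, and the case $m=0$ contains Maurey's bound. The constant is the variance factor of a simple random sample of $k-m$ units from $p-m$, although the weights and the design are arbitrary.

Now let $x$ be a random vector with $\E xx'=\Sigma$. The squared tracking error of $b\in\R^p$ is
\[
\TE^2(b)=\E\,[x'(b-w)]^2=(b-w)'\Sigma(b-w).
\]
Put $J_w=\diag(w)^{1/2}(I-\one w')$. The entries of $J_wx$ are the weighted excess returns $\sqrt{w_j}\,(x_j-w'x)$. Let $\lam_1\geqslant\lam_2\geqslant\cdots$ be the eigenvalues of $\Sigma_w=J_w\Sigma J_w'$, with $\lam_j=0$ for $j\geqslant p$. We call this sequence the spectrum of $(w,\Sigma)$, and we write
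\[
\tau_r=\sum_{j>r}\lam_j .
\]
Thus $\tau_r$ is the cross-sectional variance that $r$ factors leave unexplained.

\begin{coro}\label{cor1}
For $0\leqslant r<k<p$ and $\tau>0$,
\[
\sup_{(w,\Sigma):\ \tau_r\leqslant\tau}\ \ \min_{b\ k\text{-sparse}}\TE^2(b)=c(p,k,r)\,\tau .
\]
The value is the same if $b$ is restricted to $\Delta_p$.
\end{coro}

This is the exact worst-case error of an oracle that knows $\Sigma$ and searches all subsets. In particular, nonnegative weights always achieve $\min_{r<k}\tau_r/(k-r)$. For polynomially decaying eigenvalues this is smaller than the tail sum $\tau_k$ by a factor of order $k$.

\subsection{Rate of Convergence}

From now on $\Sigma$ is unknown. We observe $x_1,\dots,x_n$, and $x_0$ denotes a new observation. We use one of the following conditions.
\begin{enumerate}
\item[(C.1)] $x_0,\dots,x_n$ are independent $N(0,\Sigma)$ vectors.
\item[(C.2)] $x_0,\dots,x_n$ are exchangeable, and $\Sigma=\E x_0x_0'$ is finite.
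\end{enumerate}
The matrix $\Sigma$ may be singular. By RBE with $m$ observations we mean Algorithm 1 applied to $w$ and the matrix with rows $x_1',\dots,x_m'$.

Fix $\lam_1\geqslant\dots\geqslant\lam_{p-1}\geqslant0$. Under (C.1), define the minimax risk
\[
R(n,k,\lam)=\inf_{\hat b}\ \sup_{(w,\Sigma)}\ \E\,\TE^2(\hat b).
\]
The supremum is over all pairs whose spectrum is at most $\lam$ term by term. The infimum is over all $k$-sparse estimators based on $w,x_1,\dots,x_n$. They may be randomized or biased, may take short positions, and need not sum to one. For independent $N(0,\diag(\lam))$ vectors $g_0,g_1,\dots$, put
\[
\rho_m(\lam)=\E\,\dist^2\bigl(g_0,\spn(g_1,\dots,g_m)\bigr).
\]

\begin{thm}\label{thm2}
Assume (C.1), $n\geqslant1$ and $1\leqslant k<p$. For every $m\leqslant n\wedge(k-1)$, RBE with $m$ observations satisfies
\begin{equation}\label{upper}
\E\,\TE^2(\hat\beta)\leqslant c(p,k,m)\,\rho_m(\lam)\leqslant\frac{\rho_m(\lam)}{k-m}
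\end{equation}
for all pairs with spectrum at most $\lam$. Conversely,
\begin{align}
R(n,k,\lam)&\geqslant\frac{\rho_n(\lam)}{k}\Bigl(1-C\,\frac{n+k\log(ep/k)}{p}\Bigr),\label{lower1}\\
R(n,k,\lam)&\geqslant\frac{\tau_{2k}}{2k}.\label{lower2}
\end{align}
The bound \eqref{lower2} holds even if $\Sigma$ is known.
\end{thm}

\begin{coro}\label{cor2}
Assume (C.1).
\begin{enumerate}
\item[(i)] If $n=o(k)$ and $k=o(p)$, then, uniformly over all spectra,
\[
R(n,k,\lam)=(1+o(1))\,\rho_n(\lam)/k .
\]
\item[(ii)] If $p\geqslant C_0k$, then for every $n\geqslant1$ and every spectrum,
\[
\frac{\tau_{2(n\wedge k)}}{2k}\leqslant R(n,k,\lam)\leqslant\frac{8\,\tau_{\lfloor(n\wedge k)/4\rfloor}}{k}.
\]
\item[(iii)] If $r+1=o(n\wedge k)$ and $k=o(p)$, the minimax risk over $\{(w,\Sigma):\tau_r\leqslant\tau\}$ is $(1+o(1))\,\tau/k$.
\end{enumerate}
In each case RBE attains the upper bound.
\end{coro}

For example, if $\lam_j\asymp j^{-a}$ with $a>1$, then $R\asymp(n\wedge k)^{1-a}/k$. More data improve the rate until $n$ is of order $k$, and not afterwards. In (iii), RBE attains the worst-case error of the oracle of Corollary \ref{cor1}, including the constant. None of these statements puts an upper bound on $p$.

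The next result shows that a lower bound like \eqref{lower2} is present in every market, provided that an index is tracked by its own constituents.

\begin{thm}\label{thm3}
Let $(w,\Sigma)$ be any pair with $\tau_{8k}>0$. There is a set $A$ of $2k$ stocks in the support of $w$ such that the equally weighted index $w^A$ on $A$ satisfies
\[
(b-w^A)'\Sigma(b-w^A)\geqslant\frac{\tau_{8k}}{16k}
\]
for every $k$-sparse $b$ supported in $A$.
\end{thm}

Normality enters \eqref{upper} only through the value of $\E V_w(x_0\mid X)$. With second moments alone we have the following bound.

\begin{thm}\label{thm4}
Assume (C.2), $m\leqslant n$ and $m<k<p$. For all integers $r\geqslant0$ and all $\delta>0$, RBE with $m$ observations satisfies
\[
P\bigl(|x_0'(\hat\beta-w)|\geqslant\delta\bigr)\leqslant\frac{2r}{m+1}+\frac{2\tau_r}{(k-m)\,\delta^2}.
\]
\end{thm}

\section{RBE with Unknown Coefficients}

We return to model \eqref{model}. Since the weights are now unknown, we use a form of the factor condition that does not refer to them.
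\begin{enumerate}
\item[(C.3)] $\Sigma=\Sigma^{(1)}+\Sigma^{(2)}$, where both terms are positive semidefinite, $\Sigma^{(1)}$ has rank at most $r$, and $\max_j\Sigma^{(2)}_{jj}\leqslant\tau$.
\end{enumerate}
The factors may have any strength, and the residuals may have any correlation.

SSLS selects first and estimates afterwards. Theorem \ref{thm1} allows the opposite order. Given an estimator $\tilde\beta\neq0$, let $D$ be a diagonal matrix of signs with $D\tilde\beta\geqslant0$. Apply Algorithm 1 to $D\tilde\beta/\|\tilde\beta\|_1$ and $XD$, and multiply the output by $\|\tilde\beta\|_1D$. Call the result $\hat\beta$, and set $\hat\beta=0$ if $\tilde\beta=0$. Write $\|h\|_\Sigma^2=h'\Sigma h$.

\begin{coro}\label{cor3}
Assume (C.1), (C.3) and $2r+1<k<p$. Let $X$ consist of $2r+1$ observations of the predictors. Let $\tilde\beta$ be any square integrable estimator independent of $X$. Then $\hat\beta$ is $k$-sparse, $\E\hat\beta=\E\tilde\beta$, and
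\[
\E\|\hat\beta-\beta\|_\Sigma^2\leqslant\E\|\tilde\beta-\beta\|_\Sigma^2+\frac{2\tau\,\E\|\tilde\beta\|_1^2}{k-2r-1}.
\]
\end{coro}

Selection therefore adds no bias, and its cost is additive. Nothing is assumed about $\beta$ or the errors $\epsilon_t$.

Let $R^\circ(n,k)$ be the minimax value of $\E\,\TE^2$ over all $w\in\Delta_p$ and all $\Sigma$ satisfying (C.3), among $k$-sparse estimators that use only $(x_t,y_t)_{1\leqslant t\leqslant n}$, where $y_t=x_t'w$.

\begin{thm}\label{thm5}
Assume (C.1), $n\wedge k\geqslant C_0(r+1)$ and $\max(n^2,2k)\leqslant p\leqslant e^n$. Then
\[
\frac{\tau}{C}\Bigl(\frac1k+\frac{\log p}{n}\Bigr)\leqslant R^\circ(n,k)\leqslant C\tau\Bigl(\frac1k+\frac{\log p}{n}\Bigr).
\]
The upper bound is attained by taking any $\tilde\beta\in\Delta_p$ that is computed from the first $n-2r-1$ observations and fits them exactly, and applying RBE with the remaining observations.
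\end{thm}

The lower bound covers the Lasso, the adaptive elastic net, SSLS and best subset regression, because they use the index only through $y_t$. If $\log p=n^c$ with $0<c<1$ and $k\asymp n$, their worst-case risk exceeds that of RBE with published weights by a factor of order at least $n^c$.

\section{Computations}

Below, $e_j$ is the $j$th coordinate vector and $\mathrm{Diag}(U)$ is the diagonal part of $U$.

\medskip
\noindent\textbf{Algorithm 1} (RBE). Given $w$, $X$ and $k>m$, start from $b=w$. While the support $S$ of $b$ has more than $k$ elements, carry out the following steps in $\R^S$. Then output $\hat\beta=b$.
\begin{enumerate}
\item Put $B=\diag(b)$,
\[
\mathcal L=\{z\in\R^S:\ \one'B^{1/2}z=0,\ X_SB^{1/2}z=0\},\qquad d=\dim\mathcal L .
\]
\item Find $U\succeq0$ with range in $\mathcal L$ and $\tr U=1$ such that
\begin{equation}\label{lmi}
\begin{pmatrix}d^{-2}I&UB^{1/2}\\ B^{1/2}U&\mathrm{Diag}(U)\end{pmatrix}\succeq0 .
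\end{equation}
\item For each $j$ with $U_{jj}>0$ put
\[
q_j=U_{jj},\qquad b^{(j)}=b-\frac{\sqrt{b_j}}{U_{jj}}\,B^{1/2}Ue_j .
\]
For any probability vector $q$ on these indices, write $b(q)=\sum_jq_jb^{(j)}$.
\item While all entries of $b(q)$ are positive, take the first two indices $i,j$ with $q_i,q_j>0$. Let $[t_-,t_+]$ be the set of $t$ for which $q^t=q+t(e_i-e_j)$ and $b(q^t)$ are both nonnegative. Replace $q$ by $q^{t_+}$ with probability $-t_-/(t_+-t_-)$, and by $q^{t_-}$ otherwise.
\item Replace $b$ by $b(q)$.
\end{enumerate}

The candidate $b^{(j)}$ deletes variable $j$ and refits the others by least squares in a metric determined by $U$. This is the update of backward stepwise regression and of network pruning \cite{HS}. Step 2 chooses the metric so that the variance is small in all directions at once. Step 4 stops before any weight becomes negative.

The algorithm solves at most $p-k$ semidefinite feasibility problems, with matrices of order at most $2p$. It uses $k$ only to stop, so a single run gives nested portfolios satisfying Theorem \ref{thm1} for all $k>m$. To make the procedure a measurable function of the data, take the feasible $U$ of least Frobenius norm. All steps are then semialgebraic.

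\section{Application: Index Tracking}

Scale every price to equal one on day $0$, and let $x_t$ be the vector of price changes on day $t$. RBE depends on the data only through $\spn(\one,x_1,\dots,x_m)$. It therefore gives the same portfolio whether it is run on price changes or, as in \cite{YY}, on price levels. It is also unchanged when the observations are multiplied by arbitrary nonzero random scalars. Hence \eqref{upper} remains valid when the training data have a common stochastic volatility, however heavy its tails or persistent its path.

Take $p=500$ and $k=50$, as in \cite{YY}, and suppose that $\tau_3\leqslant\tau$. With $m=13$ days, Theorem \ref{thm2} and Lemma \ref{lem3} give
\[
\E\,\TE^2(\hat\beta)\leqslant\frac{450}{37\cdot486}\cdot\frac43\,\tau<0.0334\,\tau .
\]
By Corollary \ref{cor1}, a search over all subsets with $\Sigma$ known cannot guarantee less than $450\tau/(47\cdot496)>0.0193\,\tau$. The two root mean square errors differ by a factor below $1.32$.

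These are worst-case statements. For a particular index the best subset may do better than RBE, and we make no empirical comparison here. For a general spectrum, the exact constant in $R(n,k,\lam)$ remains open when $n$ is not small relative to $k$.

\section*{Appendix}

We first analyze one pass through Algorithm 1. Note that $d\geqslant|S|-m-1\geqslant1$. Let $P$ be the orthogonal projection onto $\mathcal L$. The complement of $\mathcal L$ is spanned by $B^{1/2}\one$ and the columns of $B^{1/2}X_S'$, so
\begin{equation}\label{Vproj}
V_b(f\mid X)=\|PB^{1/2}f_S\|^2 .
\end{equation}
Let $\mathcal U$ be the compact convex set of matrices $U\succeq0$ with range in $\mathcal L$ and trace one. If $U\in\mathcal U$ and $U_{jj}=0$, then $Ue_j=0$. Define
\[
\Phi(U)=\sum_{j:\,U_{jj}>0}b_j\,\frac{Ue_je_j'U}{U_{jj}} .
\]
By the Schur complement criterion, \eqref{lmi} is equivalent to $\Phi(U)\preceq d^{-2}I$. Since $\Phi(U)$ has range in $\mathcal L$, this is equivalent to $\Phi(U)\preceq d^{-2}P$.

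\begin{lem}\label{lem1}
There is $U\in\mathcal U$ with $\Phi(U)\preceq d^{-2}P$.
\end{lem}

\begin{proof}
Let $\mathcal M$ be the convex set of those $M\in\mathcal U$ that are positive definite on $\mathcal L$. The function
\[
F(U,M)=\tr(M\Phi(U))=\sum_jb_j\sup_{g\in\R^S}\bigl\{2g'M^{1/2}Ue_j-U_{jj}\|g\|^2\bigr\}
\]
is linear in $M$. The last expression shows that it is convex and lower semicontinuous in $U$. Since $\mathcal U$ is compact, Sion's minimax theorem \cite{Si} gives
\[
\min_{U\in\mathcal U}\|\Phi(U)\|=\min_{U\in\mathcal U}\sup_{M\in\mathcal M}F(U,M)=\sup_{M\in\mathcal M}\min_{U\in\mathcal U}F(U,M).
\]
Given $M\in\mathcal M$, take $U=M^+/\tr M^+$, where $M^+$ is the pseudoinverse. Then $UMU=U/\tr M^+$, and hence
\[
F(U,M)=\sum_{j:\,U_{jj}>0}b_j\frac{(UMU)_{jj}}{U_{jj}}\leqslant\frac1{\tr M^+}\leqslant\frac1{d^2}.
\]
The last step uses $\tr M\cdot\tr M^+\geqslant d^2$ and $\tr M=1$.
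\end{proof}

\begin{lem}\label{lem2}
One pass through Steps 1--5 produces $b^*\in\Delta_p$ whose support is a proper subset of $S$. It satisfies $Xb^*=Xb$, $\E b^*=b$, and
\[
\E\,[f'(b^*-b)]^2\leqslant d^{-2}\,V_b(f\mid X)\qquad\text{for all }f .
\]
\end{lem}

\begin{proof}
Each $b^{(j)}-b$ lies in $B^{1/2}\mathcal L$. Thus $\one'b(q)=1$ and $Xb(q)=Xb$ for every probability vector $q$. The initial $q$ is a probability vector because $\tr U=1$. For this $q$,
\[
b(q)=b-B^{1/2}UB^{1/2}\one=b,
\]
since $B^{1/2}\one$ is orthogonal to $\mathcal L$.

The $j$th entry of $b^{(j)}$ is zero. So if all entries of $b(q)$ are positive, $q$ has at least two positive entries, and $t_-<0<t_+$. Each move in Step 4 creates a zero in $b(q)$ or removes an index from the support of $q$. Step 4 therefore stops after fewer than $|S|$ moves, at some $q^*$ for which $b^*=b(q^*)$ is nonnegative and has a zero in $S$.

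Each move has mean zero, so $\E q_j^*=U_{jj}$ and $\E b^*=b$. By Jensen's inequality,
\[
\E\,[f'(b^*-b)]^2\leqslant\E\sum_jq_j^*\,[f'(b^{(j)}-b)]^2=f_S'B^{1/2}\Phi(U)B^{1/2}f_S .
\]
Now use $\Phi(U)\preceq d^{-2}P$ and \eqref{Vproj}.
\end{proof}

The upper bound in the next lemma is the range-finder bound of Halko, Martinsson and Tropp \cite{HMT}. We include its short proof.

\begin{lem}\label{lem3}
The quantity $\rho_m(\lam)$ is nondecreasing in each $\lam_j$, and $\tau_m\leqslant\rho_m(\lam)\leqslant\tau_0$. If $m\geqslant r+2$, then
\[
\rho_m(\lam)\leqslant\Bigl(1+\frac r{m-r-1}\Bigr)\tau_r .
\]
In particular $\rho_{2r+1}(\lam)\leqslant2\tau_r$ for all $r\geqslant0$.
\end{lem}

\begin{proof}
Decreasing $\lam$ applies the same linear contraction to all the $g_t$, which cannot increase the distance. Any fixed subspace of dimension at most $m$ has mean squared distance between $\tau_m$ and $\tau_0$ from $g_0$.

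For the displayed bound we may take $r\geqslant1$. Write the first $r$ coordinates of $g_t$ as $\diag(\lam_1,\dots,\lam_r)^{1/2}z_t$, with $z_t$ standard normal. Put $Z=(z_1,\dots,z_m)$ and $\alpha=Z^+z_0$. The first $r$ coordinates of $g_0-\sum_t\alpha_tg_t$ vanish. The other coordinates of the $g_t$ are independent of $\alpha$. Hence $\rho_m\leqslant(1+\E\|\alpha\|^2)\tau_r$. The mean of the inverse Wishart distribution gives $\E\|\alpha\|^2=\E\tr(ZZ')^{-1}=r/(m-r-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Parts (i) and (ii) follow from Lemma \ref{lem2}. Put $c_N=0$ for $N\leqslant k$ and $c_N=c(N,k,m)$ for $N>k$. For $N>k$,
\begin{equation}\label{rec}
1-c_N=\frac{(k-m-1)(N-m)}{(k-m)(N-m-1)}=(1-c_{N-1})\Bigl(1-\frac1{(N-m-1)^2}\Bigr).
\end{equation}
In particular $c_N$ is nondecreasing and lies in $[0,1]$.

We show by induction on $N$ that, if the algorithm starts from $b$ with at most $N$ nonzero entries, then $\mathrm{Var}(f'\hat\beta)\leqslant c_NV_b(f\mid X)$. This is clear for $N\leqslant k$. By monotonicity of $c_N$, it suffices to treat $b$ with exactly $N>k$ nonzero entries.

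Let $g=f-a\one-X'\alpha$ attain the minimum $V=V_b(f\mid X)$. Then $\sum_jb_jg_j^2=V$ and $g'b=0$. For the vector $b^*$ of Lemma \ref{lem2} we have $f'(b^*-b)=g'b^*$, and so
\[
v:=\E(g'b^*)^2\leqslant\frac V{(N-m-1)^2}.
\]
Refitting only the intercept gives
\[
V_{b^*}(f\mid X)\leqslant\sum_jb_j^*g_j^2-(g'b^*)^2,
\qquad\text{hence}\qquad \E V_{b^*}(f\mid X)\leqslant V-v .
\]
Since $\E(\hat\beta\mid b^*)=b^*$, the induction hypothesis and \eqref{rec} yield
\[
\mathrm{Var}(f'\hat\beta)\leqslant v+c_{N-1}(V-v)\leqslant\Bigl(c_{N-1}+\frac{1-c_{N-1}}{(N-m-1)^2}\Bigr)V=c_NV .
\]
Taking $N=p$ proves (iii). The optimality of the constant is shown at the end of the next proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $v_1,\dots,v_r$ be orthonormal leading eigenvectors of $\Sigma_w$, with $v_i$ replaced by zero if $\lam_i=0$. They vanish outside the support of $w$. So there is an $r\times p$ matrix $X$ with $\diag(w)^{1/2}X'=(v_1,\dots,v_r)$. Let $x\sim N(0,\Sigma)$. The choice $a=w'x$, $\alpha_i=v_i'J_wx$ shows that $\E V_w(x\mid X)\leqslant\tau_r$. Averaging Theorem \ref{thm1}(iii) over $f=x$ gives $\E\,\TE^2(\hat\beta)\leqslant c(p,k,r)\tau_r$. Some value of $\hat\beta$ satisfies the same bound.

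For the converse, put $N=p-r$, take a small $\eta>0$, and let $\theta=1-r\eta$. Set $w_j=\eta$ for $j\leqslant r$ and $w_j=\theta/N$ for $j>r$. Let $P_0$ be the projection onto the vectors that sum to zero and vanish in the first $r$ coordinates. For $\kappa\geqslant1$ define
\[
\Sigma=\kappa\Bigl(\one\one'+\sum_{j\leqslant r}e_je_j'\Bigr)+\frac{\tau N}{N-1}P_0 .
\]
We have $J_w\one=0$ and $J_wP_0=(\theta/N)^{1/2}P_0$. Thus $\Sigma_w$ is the sum of two positive semidefinite matrices, one of rank at most $r$ and one of trace $\theta\tau$. Hence $\tau_r\leqslant\tau$.

Let $b_\kappa$ minimize $\TE^2$ over $k$-sparse vectors. The minima are at most $\tau$, and $\Sigma$ is positive definite and increasing in $\kappa$. So the $b_\kappa$ are bounded. Every limit point $b$ as $\kappa\to\infty$ is $k$-sparse, with $\one'b=1$ and $b_j=\eta$ for $j\leqslant r$. Its last $N$ entries sum to $\theta$, and at most $k-r$ of them are nonzero. Therefore
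\[
\|P_0(b-w)\|^2=\|b-w\|^2\geqslant\theta^2\Bigl(\frac1{k-r}-\frac1N\Bigr).
\]
It follows that $\liminf_{\kappa\to\infty}\TE^2(b_\kappa)\geqslant\theta^2c(p,k,r)\tau$. Let $\eta\to0$.

The upper bound over $k$-sparse vectors used only the sparsity of $\hat\beta$ and inequality (iii). A smaller constant in (iii) would thus contradict the lower bound. This also completes the proof of Theorem \ref{thm1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $u_t=J_wx_t$. This is the projection of $\diag(w)^{1/2}x_t$ onto the complement of the unit vector $\diag(w)^{1/2}\one$. Hence
\begin{equation}\label{Vdist}
V_w(x_0\mid X)=\dist^2\bigl(u_0,\spn(u_1,\dots,u_m)\bigr).
\end{equation}
Apply Theorem \ref{thm1} with $f=x_0$, conditionally on all the observations. Taking expectations and using the monotonicity in Lemma \ref{lem3} gives \eqref{upper}.

Both lower bounds use the following fact. For $a\geqslant0$,
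\begin{equation}\label{budget}
\min_{t\in\R}\{\kappa(t-1)^2+at^2\}=\frac{\kappa a}{\kappa+a}\ \uparrow\ a\qquad(\kappa\to\infty).
\end{equation}

\emph{Proof of \eqref{lower1}.} We may assume that $\lam_{n+1}>0$, since otherwise $\rho_n=0$. In particular $n\leqslant p-2$. Take $w=\one/p$, and let $O$ be a uniformly distributed isometry from $\R^{p-1}$ onto $\one^\perp$. Use the prior
\[
\Sigma=\kappa\one\one'+p\,O\diag(\lam)O' .
\]
Its spectrum is exactly $\lam$. We can write $x_t=\sqrt\kappa\,\xi_t\one+\sqrt p\,u_t$, where $u_t=Og_t$ and the $\xi_t$ are standard normal and independent of everything else.

The joint law of $(u_0,\dots,u_n)$ is invariant under the compact group of orthogonal maps that fix $\one$. By averaging over this group, choose an equivariant version of
\[
M=\E(u_0u_0'\mid u_1,\dots,u_n).
\]
The posterior mean of $\Sigma$ is $\kappa\one\one'+pM$. Let $\mathcal F=\spn(u_1,\dots,u_n)$, which has dimension $n$ almost surely. Let $Q$ be the projection onto the complement of $\spn(\one,\mathcal F)$. The matrix $M$ commutes with every orthogonal map that fixes $\one$ and $\mathcal F$ pointwise. So it is block diagonal and is scalar on the range of $Q$, which gives
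\[
pM\succeq\frac{p\,T}{p-1-n}\,Q\succeq TQ,\qquad T=\tr(QM),\qquad \E T=\rho_n(\lam).
\]
The statistic $T$ is invariant. Applying an independent uniform element of the group shows that $\mathcal F$ is uniformly distributed in $\one^\perp$ and independent of $T$.

Let $\zeta$ be the maximum of $\|P_{\mathcal F}v\|^2$ over $k$-sparse unit vectors $v$. If $b$ is $k$-sparse and $t=\one'b$, then $\|b\|^2\geqslant t^2/k$. Since $Qw=0$,
\[
\|Q(b-w)\|^2=\|b\|^2-\frac{t^2}p-\|P_{\mathcal F}b\|^2\geqslant t^2\gamma,
\qquad\gamma=\Bigl(\frac{1-\zeta}k-\frac1p\Bigr)_+ .
\]
The posterior risk of any such $b$ is therefore at least $\kappa(t-1)^2+t^2T\gamma$. By \eqref{budget}, monotone convergence and independence,
\[
R(n,k,\lam)\geqslant\E(T\gamma)\geqslant\frac{\rho_n(\lam)}k\Bigl(1-\E\zeta-\frac kp\Bigr).
\]

It remains to bound $\E\zeta$. For a fixed unit vector $v$, the variable $\|P_{\mathcal F}v\|^2$ is stochastically dominated by $Y\sim\mathrm{Beta}(n/2,(p-1-n)/2)$. The product of $Y$ and an independent $\chi^2_{p-1}$ variable is $\chi^2_n$. Jensen's inequality thus gives $\E e^{(p-1)Y/4}\leqslant2^{n/2}$. Take a $1/2$-net of the unit sphere on each set of $k$ coordinates. These nets can be chosen with at most $(5ep/k)^k$ points in total, and $\zeta$ is at most four times the maximum over these points. Hence
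\[
\E\zeta\leqslant\frac{16\,\{n+k\log(5ep/k)\}}{p-1},
\]
which proves \eqref{lower1}.

\emph{Proof of \eqref{lower2}.} Let $N=2^L$ satisfy $N\leqslant p<2N$. Give equal weight to the first $N$ stocks, and let the others have zero weight and zero return. We work in $\R^N$. Let $\Pi_l$ be the projection that averages over each of $2^l$ consecutive blocks of equal size. Put $\mu_l=\lam_{2^l-1}$ for $1\leqslant l\leqslant L$, and $\mu_{L+1}=0$. Define
\[
\Sigma=\kappa\one\one'+N\sum_{l=1}^L(\mu_l-\mu_{l+1})(\Pi_l-\Pi_0).
\]
The spectrum is $\tilde\lam_j=\sum_l(\mu_l-\mu_{l+1})1_{\{j<2^l\}}$, which equals $\mu_l$ for $2^{l-1}\leqslant j<2^l$. Hence $\lam_{2j}\leqslant\tilde\lam_j\leqslant\lam_j$ for all $j$.

Let $b$ be $k$-sparse, with $t=\one'b$. At each level at most $k$ of its block sums are nonzero. By the Cauchy--Schwarz inequality, $Nb'(\Pi_l-\Pi_0)b\geqslant t^2(2^l/k-1)_+$. Since $(\Pi_l-\Pi_0)w=0$,
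\[
\TE^2(b)-\kappa(t-1)^2\geqslant\frac{t^2}k\sum_l(\mu_l-\mu_{l+1})(2^l-k)_+
=\frac{t^2}k\sum_{j\geqslant k}\tilde\lam_j\geqslant\frac{t^2\tau_{2k}}{2k}.
\]
Now apply \eqref{budget}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For (i), compare \eqref{upper} at $m=n$ with \eqref{lower1}.

For the upper bound in (ii), put $r=\lfloor(n\wedge k)/4\rfloor$. If $r=0$, take $m=0$. Otherwise take $m=2r+1\leqslant3(n\wedge k)/4$, so that $\rho_m\leqslant2\tau_r$ and $k-m\geqslant k/4$. The lower bound is \eqref{lower2} when $n\geqslant k$. When $n<k$ and $C_0$ is large, \eqref{lower1} and Lemma \ref{lem3} give $R\geqslant\tau_n/(2k)$.

For (iii), the lower bound is Corollary \ref{cor1}. For the upper bound take $m=\lfloor\sqrt{(r+1)(n\wedge k)}\rfloor$ in \eqref{upper} and Lemma \ref{lem3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the restricted invertibility theorem of Spielman and Srivastava \cite{SS}. It states that if a matrix $G$ has $N$ columns and $0<\varepsilon<1$, then some $\lfloor\varepsilon^2\|G\|_F^2/\|G\|^2\rfloor$ of its columns have a Gram matrix with smallest eigenvalue at least $(1-\varepsilon)^2\|G\|_F^2/N$.

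Put $a_j=\Sigma^{1/2}e_j$ and $T=\sum_jw_ja_ja_j'$. Let $\nu_1\geqslant\nu_2\geqslant\cdots$ be the eigenvalues of $T$. Since $J_w'J_w=\diag(w)-ww'\preceq\diag(w)$, we have $\nu_j\geqslant\lam_j$. Choose a symmetric contraction $D$, commuting with $T$, such that $DTD$ has eigenvalues $\nu_j\wedge\nu_{8k}$. Then
\[
\tr(DTD)=8k\nu_{8k}+\sum_{j>8k}\nu_j>\max\{8k\|DTD\|,\ \tau_{8k}\}.
\]
Keep $D$ and the number $\tau_{8k}$ fixed. The strict inequality persists if the $w_j$ in $T$ are replaced by sufficiently close rational weights $N_j/N$ with the same support.

Let $G$ have $N_j$ copies of the column $Da_j$ for each $j$, and take $\varepsilon=1/2$. We obtain $2k$ columns with Gram matrix at least $(\tau_{8k}/4)I$. They are linearly independent, so they belong to a set $A$ of $2k$ distinct stocks. Since $D$ is a contraction, $\Sigma_{AA}\succeq(\tau_{8k}/4)I$. A $k$-sparse $b$ omits at least $k$ stocks of $A$, so $\|b-w^A\|^2\geqslant1/(4k)$.
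\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
We use a standard leave-one-out argument for ridge leverages. For $0\leqslant t\leqslant m$, let $V_t$ be the squared distance from $u_t=J_wx_t$ to the span of the other $m$ vectors. Put $G=\sum_{t=0}^mu_tu_t'$ and $\theta=(k-m)\delta^2$. The Sherman--Morrison formula gives
\[
u_t'(G+\theta I)^{-1}u_t=\frac{a_t}{1+a_t},\qquad
a_t=u_t'(G-u_tu_t'+\theta I)^{-1}u_t\geqslant\frac{V_t}\theta .
\]
Let $\Pi$ project onto the leading $r\wedge p$ eigenvectors of $\Sigma_w$. The eigenvalues of $G$ after the first $r$ sum to at most $\tr((I-\Pi)G)$. Hence
\[
\sum_{t=0}^m\frac{V_t}{V_t+\theta}\leqslant\tr\bigl(G(G+\theta I)^{-1}\bigr)\leqslant r+\frac{\tr((I-\Pi)G)}\theta .
\]
By exchangeability, $\E[V_0/(V_0+\theta)]\leqslant r/(m+1)+\tau_r/\theta$. By Theorem \ref{thm1}, \eqref{Vdist} and Chebyshev's inequality, the conditional probability of $|x_0'(\hat\beta-w)|\geqslant\delta$ given $x_0,\dots,x_m$ is at most
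\[
\min(1,V_0/\theta)\leqslant\frac{2V_0}{V_0+\theta}.
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
Condition on $\tilde\beta$. The matrix $D\Sigma D$ also satisfies (C.3). For any matrix satisfying (C.3) and any $w\in\Delta_p$,
\[
\tau_r\leqslant\tr(J_w\Sigma^{(2)}J_w')\leqslant\sum_jw_j\Sigma^{(2)}_{jj}\leqslant\tau .
\]
So \eqref{upper} and Lemma \ref{lem3} give
\[
\E\bigl(\|\hat\beta-\tilde\beta\|_\Sigma^2\mid\tilde\beta\bigr)\leqslant\frac{2\tau\|\tilde\beta\|_1^2}{k-2r-1}.
\]
Since $\E(\hat\beta\mid\tilde\beta)=\tilde\beta$, the cross term in $\|(\hat\beta-\tilde\beta)+(\tilde\beta-\beta)\|_\Sigma^2$ has mean zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
\emph{Upper bound.} Let $X_1$ consist of the first $n_1=n-2r-1\geqslant n/2$ observations, and put
\[
H=\sup\{\|h\|_\Sigma:\ \|h\|_1\leqslant2,\ X_1h=0\}.
\]
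Then $\|\tilde\beta-w\|_\Sigma\leqslant H$. By Corollary \ref{cor3} it suffices to show that $\E H^2\leqslant C\tau\log p/n$.

Write $\Sigma^{(1)}=A_1'A_1$, where $A_1$ has $r$ rows, and $\Sigma^{(2)}=A_2'A_2$. We may represent $X_1=Z_1A_1+Z_2A_2$, where $Z=(Z_1,Z_2)$ is a standard Gaussian matrix. Gordon's theorem \cite{Go}, with Gaussian concentration, states the following. If a closed subset $\mathcal T$ of the unit sphere has Gaussian width $\omega=\E\sup_{v\in\mathcal T}g'v<\sqrt{n_1-1}$, then it meets the kernel of $Z$ with probability at most $\exp\{-(\sqrt{n_1-1}-\omega)^2/2\}$.

Take $\delta^2=C_1\tau\log p/n$ and
\[
\mathcal T=\{(A_1h,A_2h)/\delta:\ \|h\|_1\leqslant2,\ \|h\|_\Sigma=\delta\}.
\]
If $C_0$ and $C_1$ are large, then $\omega\leqslant\sqrt r+2\sqrt{2\tau\log(2p)}/\delta\leqslant\sqrt n/4$ and $\sqrt{n_1-1}\geqslant\sqrt n/2$. By scaling, $H>\delta$ implies that $\mathcal T$ meets the kernel. Hence $P(H>\delta)\leqslant e^{-n/32}$.

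Also, $X_1h=0$ implies $A_1h=-Z_1^+Z_2A_2h$, so
\[
H^2\leqslant4\tau+4\|Z_1^+\|^2\max_j\|Z_2A_2e_j\|^2,
\]
where the second term is absent if $r=0$. By \cite[Proposition 10.4]{HMT},
\[
P\Bigl(\|Z_1^+\|\geqslant\frac{te\sqrt{n_1}}{n_1-r+1}\Bigr)\leqslant t^{-(n_1-r)}\qquad(t\geqslant1),
\]
so $\E\|Z_1^+\|^4\leqslant C/n^2$. Gaussian concentration and a union bound give $\E\max_j\|Z_2A_2e_j\|^4\leqslant C\tau^2(n+\log p)^2$. The two factors are independent and $\log p\leqslant n$, so $\E H^4\leqslant C\tau^2$. By the Cauchy--Schwarz inequality, $\E H^2\leqslant\delta^2+C\tau e^{-n/64}$, as required.

\emph{Lower bound.} Take $\Sigma=\tau I$. If $w$ is uniform on $2k$ stocks, every $k$-sparse vector has $\TE^2\geqslant\tau/(4k)$.

For the second term we use a geometric sum of sparse codewords, an idea of Do Ba, Indyk, Price and Woodruff \cite{DIPW}. Let $s=\lceil30n/\log p\rceil\leqslant31n/\log p$. Since $p\geqslant n^2$ and $n$ is large, $4s\leqslant p^{2/3}$. A random $s$-subset of $\{1,\dots,p\}$ meets a fixed one in at least $s/2$ points with probability at most $2^s(s/p)^{s/2}$. A greedy choice therefore gives at least $(p/(4s))^{s/2}\geqslant e^{5n}$ subsets whose pairwise intersections are smaller than $s/2$. Let $\mathcal P\subset\Delta_p$ consist of the uniform weights on these subsets. Distinct elements of $\mathcal P$ have distance between $1/\sqrt s$ and $\sqrt{2/s}$.

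Let $\nu_0,\nu_1,\dots$ be independent and uniform on $\mathcal P$, and use the prior
\[
w=\frac34\sum_{i\geqslant0}4^{-i}\nu_i\in\Delta_p .
\]
Two such vectors with different $\nu_0$ have distance at least $\frac34(1-\sqrt2/3)/\sqrt s>1/(3\sqrt s)$. So any estimate within $1/(6\sqrt s)$ of $w$ determines $\nu_0$.

Fix the $n\times p$ design $X$, and put $y=Xw$. Let $g$ be an independent standard normal vector. For $\eta>0$ the differential entropy $\psi(\eta)$ of $y+\eta g$ is finite and nondecreasing in $\eta$. Given $\nu_0$, the vector $y+\eta g$ is a translate of $(\tilde y+4\eta g)/4$, where $\tilde y$ has the law of $y$. The mutual information therefore satisfies
\[
I(\nu_0;y+\eta g)=\psi(\eta)-\psi(4\eta)+n\log4\leqslant n\log4 .
\]
Mutual information is lower semicontinuous under weak convergence, so $I(\nu_0;y)\leqslant n\log4$. By Fano's inequality, every rule for recovering $\nu_0$ fails with probability at least $1-(n\log4+\log2)/(5n)>1/2$. This holds for each $X$. Hence every estimator has Bayes risk at least
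\[
\frac{\tau}{72s}\geqslant\frac{\tau\log p}{2232\,n},
\]
which completes the proof.
\end{proof}

\end{document}
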